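\documentclass[11pt]{article}
\usepackage[includeheadfoot,margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\def\Reals{{\mathbb R}}
\def\Ex{{\mathbf E}}
\def\Id{{\rm Id}}
\def\dif{\,{\rm d}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cZ{{\mathcal Z}}
\def\tp{\tilde\partial}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\curl}{curl}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Between Balls and Trees: A Sharp Majorizing Measure Theorem\\ That Contains Talagrand's Transportation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The majorizing measure theorem is a multiscale statement that holds up to universal constants. The Gaussian transportation inequality has an exact constant, but says nothing about measures on finite sets. We prove one inequality that contains both of these theorems of Talagrand: the maximal correlation of any random vector with a standard Gaussian vector is at least $2/\pi$ times the area under its minimum mean-square error curve, with equality exactly for Gaussian vectors. The reverse bound holds with constant $1$. We deduce that the expected soft maximum of every Gaussian process on a finite set, with any base measure, is given by one formula after a change of temperature by a factor between $1$ and $\pi/2$. Both endpoints are optimal, and the extremal index sets are trees and Euclidean balls. The proof rests on a monotonicity formula for the Jacobian of the Brenier map along the heat flow. As an application, we show that the Generalized Random Energy Model has asymptotically the largest free energy among all stationary processes with the same volumes of balls.
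\end{abstract}

\section{Introduction and informal summary of results}

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a finite set, and assume that $d(t,t'):=(\Ex|X_t-X_{t'}|^2)^{1/2}$ is a metric. The majorizing measure theorem \citep{Tal87} determines $\Ex\max_tX_t$ from $(T,d)$ up to a universal factor. \citet{CR25} asked for counterparts of such estimates at positive temperature. Given a strictly positive probability measure $\nu_0$ on $T$, put
\begin{align*}
\psi(\beta):=\Ex\log\sum_{t\in T}\nu_0(t)e^{\beta X_t}.
\end{align*}
The \textit{quenched free energy} $\psi(\beta)/\beta$ is an expected soft maximum, and it tends to $\Ex\max_tX_t$ as $\beta\to\infty$.

Two-sided bounds on soft maxima are now available, again up to universal factors \citep{Liu26,CR26}. These factors separate the general theory from the exact results of the subject, such as the free energy of a spin glass or a sharp transportation inequality. We therefore ask whether the majorizing measure theorem has an exact form, and which processes are extremal for it.

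To state the answer, realize $T$ as a subset of $\Reals^n$ with $X_t=\langle G,t\rangle$, where $G$ has the standard Gaussian law $\gamma$. Let $\mu$ be a probability measure on $\Reals^n$ with finite second moment, let $\theta\sim\mu$ and $Z\sim\gamma$ be independent, and define
\begin{align*}
Y_s:=s\theta+Z,\qquad \mmse_\mu(s):=\Ex\big|\theta-\Ex[\theta|Y_s]\big|^2 .
\end{align*}
We will use the three functionals
\begin{align*}
F(\mu):=\sup\Ex\langle G,\theta\rangle,\qquad
A(\mu):=\int_0^\infty\mmse_\mu(s)\dif s,\qquad
P_\mu(\beta):=\int_0^\beta(\beta-s)\mmse_\mu(s)\dif s,
\end{align*}
where the supremum is over all couplings of $\gamma$ and $\mu$. The \textit{maximal correlation} $F$ is also known as Fernique's functional. Its maximum over measures on $T$ is $\Ex\max_tX_t$. Writing $D(\cdot\|\cdot)$ for the relative entropy and $W_2$ for the quadratic Wasserstein distance, we can summarize our results as follows.
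\begin{enumerate}
\item For every $\mu$, in every dimension,
\begin{align}\label{eq:main}
\frac2\pi A(\mu)\le F(\mu)\le A(\mu).
\end{align}
The lower bound is the main result. It is an equality if and only if $\mu$ is Gaussian, with any mean and any covariance.

\item Let $\mu_\alpha$ be the law of $\theta\sin\alpha+Z\cos\alpha$. The lower bound in \eqref{eq:main} is equivalent to
\begin{align}\label{eq:transport}
W_2^2(\mu,\gamma)\le\frac2\pi\int_0^{\pi/2}\frac{2D(\mu_\alpha\|\gamma)}{\sin^2\alpha}\dif\alpha .
\end{align}
The integrand never exceeds $2D(\mu\|\gamma)$, so \eqref{eq:transport} strengthens the inequality $W_2^2(\mu,\gamma)\le2D(\mu\|\gamma)$ of \citet{Tal96}. Its right-hand side is finite for every $\mu$. For measures on finite sets, where $D(\mu\|\gamma)=\infty$, it gives the difficult half of the majorizing measure theorem.

\item Let $\cP(\beta):=\sup_\mu\{P_\mu(\beta)-D(\mu\|\nu_0)\}$, where $\mu$ ranges over probability measures on $T$. For every process, base measure and temperature,
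\begin{align*}
\cP(2\beta/\pi)\le\psi(\beta)\le\cP(\beta).
\end{align*}
Neither constant can be improved.

\item The upper bound remains true when $\cP$ is replaced by a functional that involves only distances and no Gaussian integrals. For a stationary process, this functional depends only on the volumes of balls, and it yields the free energy of the Generalized Random Energy Model (GREM) with the same volumes.
\end{enumerate}

The exact value $2/\pi$ is what connects the two theorems of Talagrand. With any smaller constant in \eqref{eq:main}, the inequality \eqref{eq:transport} would acquire an additive error of order $n$, already at $\mu=\gamma$.

The coupling behind the lower bound is easy to describe: we take $G$ to be the image of $Y_s$ under the optimal transport map onto $\gamma$. To analyze it, we follow a spectral function of the Jacobian of this map as $s$ increases. In dimensions two and higher, the derivative contains a nonlocal term of no definite sign. We control this term by an identity for two-forms in the Hessian metric of the transport potential.

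\subsection{Related work}

The functional $A$ comes from the Bayesian proof of the majorizing measure theorem by \citet{Zad26}. He bounds $\sup_\mu A(\mu)$ from below by a universal multiple of the Fernique--Talagrand functional. He then compares the Bayes estimator with maximum likelihood, which in our normalization gives $\Ex\max_tX_t\ge\frac12\sup_\mu A(\mu)$. See \citet{PZ26} for lower bounds beyond the Gaussian case. \citet{Liu25} showed that $F(\mu)$ is equivalent, up to constants, to a rate-distortion integral defined by self-couplings of $\mu$. The same couplings appear in Section~\ref{ssec:metric}. At positive temperature, \citet{CR25} obtained matching bounds for independent variables, \citet{Liu26} treated entropic optimal transport, and \citet{CR26} treated the free energy maximized over the base measure. All of these equivalences hold up to universal factors.

The use of the Ornstein--Uhlenbeck flow to bound $W_2$ goes back to \citet{OV00}. Our upper bound on $F$ is a short consequence of a known mechanism, the evolution variational inequality for the heat flow \citep{AGS08}. In the lower bound, the entropy identity in the proof of Lemma~\ref{lm:stability} and the Fisher information identity \eqref{eq:fisher} are due to \citet{Kol13}. The Hessian metric of a transport potential was studied by \citet{Kol14}. To our knowledge, the monotonicity formula behind Theorem~\ref{thm:lower} and the inequality \eqref{eq:transport} have not appeared before.

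\subsection{Organization of the paper}

Section~\ref{sec:aux} develops the calculus of the Brenier map of $Y_s$. Section~\ref{sec:corr} proves \eqref{eq:main} and \eqref{eq:transport}. The bounds on the free energy are in Section~\ref{sec:free}, and the application to the GREM is in Section~\ref{sec:GREM}.

\section{Preliminaries and auxiliary results}\label{sec:aux}

In Sections~\ref{sec:aux} and \ref{sec:corr}, $\mu$ is any probability measure on $\Reals^n$ with finite second moment, and we often omit it from the notation. The Hilbert--Schmidt norm of a matrix is $\|\cdot\|$. Constants denoted by $C$ or implicit in $O(\cdot)$ may depend on $n$, on $\mu$ and on the functions involved. They serve only to justify limits.

\subsection{Some notions from information theory}

Let $I_\mu(s):=I(\theta;Y_s)$ be the mutual information between $\theta$ and $Y_s$. The formula of \citet{GSV05} states that $I'(s)=s\mmse(s)$. By Fubini's theorem,
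\begin{align}\label{eq:PI}
P_\mu(\beta)=\beta\int_0^\beta\frac{I(s)}{s^2}\dif s=\beta\int_0^\beta\mmse(s)\dif s-I(\beta),
\qquad A(\mu)=\int_0^\infty\frac{I(s)}{s^2}\dif s .
\end{align}
In particular, $P_\mu(\beta)/\beta$ increases to $A(\mu)$. The density $p_s$ of $Y_s$ is smooth and positive, and differentiation under the integral sign gives the standard identities
\begin{align}
y+\nabla\log p_s(y)&=s\,\Ex[\theta|Y_s=y], &
\Id+\nabla^2\log p_s(y)&=s^2{\rm Cov}(\theta|Y_s=y),\label{eq:tweedie}\\
s\,\partial_sp_s&=-{\rm div}\big(p_s(y+\nabla\log p_s)\big), &
\Ex|\nabla\log p_s(Y_s)|^2&=n-s^2\mmse(s).\label{eq:flow}
\end{align}
The map $s\mapsto p_s$ is differentiable in $L^1(\Reals^n)$. By convexity of the relative entropy,
\begin{align}\label{eq:KL}
D(p_s\|p_{s+\eps})\le\tfrac12\eps^2\,\Ex|\theta|^2 .
\end{align}

\subsection{The Brenier map of the noisy observation}

We use the following results from optimal transport. Let $p$ be a smooth positive probability density on $\Reals^n$ with finite second moment. Then the optimal coupling of $p$ and $\gamma$ is given by the gradient of a convex function \citep{Bre91}, and this map is a smooth diffeomorphism of $\Reals^n$ \citep{Caf92,CF19}. If $\nabla^2\log p\succeq-\Id$, the map is $1$-Lipschitz. This is the contraction theorem of \citet{Caf00}; see \citet{FGP20} for this form of it.

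By \eqref{eq:tweedie}, these results apply to $p_s$. Denote the map by $S_s$ and its Jacobian matrix by $M_s$, and put $G_s:=S_s(Y_s)$. Then $M_s$ is symmetric, and
\begin{align}\label{eq:MA}
G_s\sim\gamma,\qquad 0\prec M_s\preceq\Id,\qquad p_s=(2\pi)^{-n/2}e^{-|S_s|^2/2}\det M_s .
\end{align}
When $s>0$ is fixed, we drop the subscript and use $x=S(y)$ as the coordinate. Thus $y=\nabla\Phi(x)$ for a smooth convex function $\Phi$, and
\begin{align*}
H:=\nabla^2\Phi=M^{-1}\succeq\Id .
\end{align*}
From now on, $\partial_i$ and $\nabla$ are derivatives in $x$, and the expectation of a function of $x$ is its integral against $\gamma$. Derivatives in $y$ are written $\tp_i=\sum_jM_{ij}\partial_j$ and $\tilde\nabla=M\nabla$.

To integrate by parts, we insert a cutoff $\eta(x)=\eta_1(x/R)$ and let $R\to\infty$. Here $\eta_1$ is smooth, radially nonincreasing, compactly supported, and equal to $1$ near the origin. Thus $\eta\uparrow1$, while $\nabla\eta$ and $\nabla^2\eta$ tend to zero uniformly.

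\begin{lemma}\label{lm:basic} Let $L(s):=\Ex\langle G_s,Y_s\rangle$. Then
\begin{align*}
I(s)=-\Ex\log\det M,\qquad L(s)=\Ex\tr H,\qquad s\,\Ex\langle G_s,\theta\rangle=\Ex\tr(H-M).
\end{align*}
The function $L$ is convex, and $sL'(s)-L(s)=-\Ex\tr M$ for almost every $s$.
\end{lemma}
\begin{proof} The first identity follows from \eqref{eq:MA}, since $I(s)$ is the difference between the differential entropies of $Y_s$ and $Z$. The second is the limit of $\Ex[\eta\langle x,\nabla\Phi\rangle]=\Ex[\eta\tr H+\langle\nabla\eta,\nabla\Phi\rangle]$. Integration by parts in $Z$ gives $\Ex\langle S(s\theta+Z),Z\rangle=\Ex\tr M$, which proves the third. Finally, optimality of $S_{s'}$ gives
\begin{align*}
L(s')\ge\Ex\langle G_s,s'\theta+Z\rangle=L(s)+(s'-s)\Ex\langle G_s,\theta\rangle .
\end{align*}
Hence $L$ is convex, with subgradient $\Ex\langle G_s,\theta\rangle$ at $s$.
\end{proof}

\begin{lemma}\label{lm:stability} Let $p',S',M'$ correspond to the parameter $s+\eps>0$, and regard all maps as functions of $y$. Then, uniformly in $s$,
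\begin{align*}
\int\big(|S'-S|^2+\|M'-M\|^2\big)(p+p')\dif y+\int\frac{(p'-p)^2}{p+p'}\dif y=O(\eps^2).
\end{align*}
\end{lemma}
\begin{proof} Let $a_1,\dots,a_n>0$ be the eigenvalues of $M'M^{-1}$. By \eqref{eq:MA},
\begin{align*}
\log\frac p{p'}=\frac12|S'-S|^2+\langle S,S'-S\rangle-\sum_i\log a_i .
\end{align*}
Integration by parts in $x$ gives $\int\langle S,S'\rangle p=\int\tr(M'H)p$; the cutoff is removed by monotone convergence, because $\tr(M'H)\ge0$. Therefore
\begin{align*}
D(p\|p')=\int\Big(\frac12|S'-S|^2+\sum_i(a_i-1-\log a_i)\Big)p\dif y .
\end{align*}
Put $K=M+M'\preceq2\,\Id$. The eigenvalues of $K^{-1/2}(M'-M)K^{-1/2}$ are $(a_i-1)/(a_i+1)$. Since $a-1-\log a\ge(\sqrt a-1)^2\ge\frac12(\frac{a-1}{a+1})^2$, we get $\|M'-M\|^2\le8\sum_i(a_i-1-\log a_i)$. Now use \eqref{eq:KL}, and then exchange $p$ and $p'$. The last integral in the statement is at most $2\int(\sqrt p-\sqrt{p'})^2\le2D(p\|p')$.
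\end{proof}

\subsection{Gaussian divergences}

Let $\delta_j:=x_j-\partial_j$ be the adjoint of $\partial_j$ in $L^2(\gamma)$. For a vector field $u$ put $\delta u:=\sum_j\delta_ju_j$. For a matrix field $B$, let $\delta B$ be the vector field with components $\sum_j\delta_jB_{ij}$. The commutation relation $\partial_j\delta_k-\delta_k\partial_j=\boldsymbol 1\{j=k\}$ shows that
\begin{align}\label{eq:isometry}
\Ex[\delta u\,\delta v]=\Ex\langle u,v\rangle+\Ex\sum_{j,k}\partial_ku_j\,\partial_jv_k
\end{align}
for smooth fields, one of which has compact support. We apply \eqref{eq:isometry} to matrix fields row by row.

Pointwise formulas involving the eigenvalues $m_1,\dots,m_n\in(0,1]$ of $M$ are written in a fixed orthonormal basis that diagonalizes $M$ at the point in question. The basis is never differentiated. Let $f$ be smooth in a neighborhood of $[0,1]$, and write $f[a,b]:=(f(a)-f(b))/(a-b)$ and $f[a,a]:=f'(a)$. Since $\partial_kM=-M(\partial_kH)M$, the formula for the derivative of a matrix function reads
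\begin{align}\label{eq:DK}
\partial_kf(M)_{ij}=-f[m_i,m_j]\,m_im_j\,\Phi_{ijk},
\end{align}
where $\Phi_{ijk}:=\partial_i\partial_j\partial_k\Phi$ is symmetric in its three indices. All error terms will be measured by
\begin{align*}
\Xi:=\sum_{i,j,k}m_i^2m_jm_k\,\Phi_{ijk}^2 .
\end{align*}
Keeping only the term with indices $(k,i,i)$, we see that
\begin{align}\label{eq:single}
m_im_k|\Phi_{iik}|\le\sqrt\Xi .
\end{align}

\begin{lemma}\label{lm:div} We have $\delta M=-\tilde\nabla\log p$ and $\Ex\,\Xi<\infty$. For every $f$ as above, $\delta f(M)\in L^2(\gamma)$ and
\begin{align}\label{eq:pairing}
\Ex\langle\delta f(M),\delta M\rangle=\Ex\tr\big(Mf(M)\big)+\Ex\sum_{i,j,k}f[m_i,m_j]\,m_i^2m_jm_k\Phi_{ijk}^2 .
\end{align}
In particular,
\begin{align}\label{eq:fisher}
\Ex\tr(\Id-M^2)=s^2\mmse(s)+\Ex\,\Xi .
\end{align}
\end{lemma}
\begin{proof} By \eqref{eq:DK}, $\delta M=M(x+\nabla\log\det H)$. This equals $-\tilde\nabla\log p$ by \eqref{eq:MA}, so it is square-integrable by \eqref{eq:flow}. For two smooth functions $f,g$, \eqref{eq:isometry} and \eqref{eq:DK} give
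\begin{align}
\Ex\big\langle\delta(\eta f(M)),\delta(\eta g(M))\big\rangle
={}&\Ex\,\eta^2\Big(\tr f(M)g(M)+\sum_{i,j,k}f[m_i,m_j]\,g[m_i,m_k]\,m_i^2m_jm_k\Phi_{ijk}^2\Big)\nonumber\\
&+O\Big(\Ex\big[\eta|\nabla\eta|\sqrt\Xi+|\nabla\eta|^2\big]\Big).\label{eq:cut}
\end{align}
Indeed, up to exchanging $f$ and $g$, the terms with exactly one derivative on $\eta$ are $\eta\,\partial_k\eta\,f(m_i)\,\partial_ig(M)_{ik}$, and \eqref{eq:single} bounds them.

Note that $\delta(\eta B)=\eta\,\delta B-B\nabla\eta$. When $f(m)=g(m)=m$, the left-hand side of \eqref{eq:cut} is therefore bounded in $R$. Hence $\Ex[\eta^2\Xi]\le C+C(\Ex[\eta^2\Xi])^{1/2}$, and $\Ex\,\Xi<\infty$. Taking $g=f$ and using Fatou's lemma now gives $\delta f(M)\in L^2(\gamma)$. Taking $g(m)=m$ and using dominated convergence gives \eqref{eq:pairing}. Finally, \eqref{eq:fisher} follows from \eqref{eq:pairing} with $f(m)=m$ and from \eqref{eq:flow}.
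\end{proof}

\subsection{An estimate for divergence-free fields}

For vector fields $u,v$, define
\begin{align*}
\langle u,v\rangle_H:=\Ex\langle Hu,v\rangle,\qquad(\curl u)_{ij}:=\tp_iu_j-\tp_ju_i .
\end{align*}
The norm $\|\cdot\|_H$ dominates the norm of $L^2(\gamma)$. Note that the curl is taken in $y$, whereas the divergence $\delta$ is taken in $x$. Let $\cZ$ be the $\|\cdot\|_H$-closure of the fields $\delta\curl u$ with $u$ smooth and compactly supported. Let $z_*$ be the $\langle\cdot,\cdot\rangle_H$-orthogonal projection of $M\delta M$ onto $\cZ$. It is well defined because $\|M\delta M\|_H^2\le\Ex|\delta M|^2$, and it satisfies
\begin{align}\label{eq:zstar}
\Ex\langle\delta M,z_*\rangle=\|z_*\|_H^2 .
\end{align}

The next lemma is the key estimate. Each $\delta f(M)$ contains the term $f(M)x$, whose size grows with the dimension. Its pairing with $\cZ$ is nevertheless controlled by $\Xi$ alone.

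\begin{lemma}\label{lm:key} Every $z\in\cZ$ satisfies $\delta z=0$ in the sense of distributions, and
\begin{align*}
\big|\Ex\langle\delta f(M),z\rangle\big|\le\max_{[0,1]}|f'|\cdot\sqrt{2\,\Ex\,\Xi}\;\|z\|_H .
\end{align*}
\end{lemma}
\begin{proof} By density, we may assume that $z=\delta\Omega$, where $\Omega=\curl u$ has compact support. The operators $\delta_i$ commute and $\Omega$ is antisymmetric, so $\delta z=0$. Contracting $\Phi_{ijk}$ with an antisymmetric pair of indices gives zero, and hence
\begin{align}\label{eq:HOmega}
H\,\delta\Omega=\delta(H\Omega).
\end{align}
Apply \eqref{eq:isometry} to $H\Omega$ and $\Omega$. The terms in which the derivative falls on $H$ add up to $\sum\Phi_{ilk}\Omega_{lj}\partial_j\Omega_{ik}$, which vanishes for the same reason. Therefore
\begin{align*}
\|z\|_H^2=\Ex\sum_{i,j}\frac{\Omega_{ij}^2}{m_i}+\Ex\sum_{i,j,k}\frac{\partial_k\Omega_{ij}\,\partial_j\Omega_{ik}}{m_i}
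\ge\Ex\sum_{i,j,k}\omega_{k,ij}\,\omega_{j,ik},
\qquad\omega_{k,ij}:=\frac{\tp_k\Omega_{ij}}{\sqrt{m_im_jm_k}} .
\end{align*}
The derivatives $\tp_i$ commute, so $\tp_i\Omega_{jk}+\tp_j\Omega_{ki}+\tp_k\Omega_{ij}=0$. Equivalently, $\omega_{k,ij}-\omega_{j,ik}=-\omega_{i,jk}$. Squaring this and summing over all indices gives $\sum\omega_{k,ij}\omega_{j,ik}=\frac12|\omega|^2$. Thus $\Ex|\omega|^2\le2\|z\|_H^2$.

Now apply \eqref{eq:isometry} to $f(M)$ and $\Omega$. The first term vanishes, since $f(M)$ is symmetric and $\Omega$ is antisymmetric. By \eqref{eq:DK},
\begin{align*}
\Ex\langle\delta f(M),z\rangle=-\Ex\sum_{i,j,k}f[m_i,m_j]\,m_i\sqrt{m_im_jm_k}\;\Phi_{ijk}\,\omega_{j,ik}.
\end{align*}
The Cauchy--Schwarz inequality and $m_i\le1$ complete the proof.
\end{proof}

\begin{lemma}\label{lm:hodge} The field $v:=M\delta M-z_*$ is the only field in $L^2(\gamma)$ that satisfies $\curl v=0$ and $\delta v=\delta(M\delta M)$ in the sense of distributions.
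\end{lemma}
\begin{proof} For antisymmetric matrices, put $[\Omega,\Omega']:=\sum_{i,j}\Omega_{ij}\Omega'_{ij}/(m_im_j)$. If $u,u'$ are smooth and $u$ has compact support, then \eqref{eq:HOmega} and an integration by parts give
\begin{align}\label{eq:adjoint}
\langle u',\delta\curl u\rangle_H=-\tfrac12\,\Ex[\curl u',\curl u].
\end{align}
Thus $\delta\curl$ is formally symmetric. Moreover, $\delta\curl-\tilde\nabla\delta$ has the scalar principal part $\sum_{j,k}M_{jk}\partial_j\partial_k$. By elliptic regularity, a distribution $u$ is smooth whenever $\delta\curl u$ and $\delta u$ are smooth.

We have $\delta v=\delta(M\delta M)$ by Lemma~\ref{lm:key}, and $\delta\curl v=0$ because $v$ is orthogonal to $\cZ$. So $v$ is smooth, and \eqref{eq:adjoint} gives $\Ex[\curl v,\curl(\eta^2v)]=0$. Here $\curl(\eta^2v)=\eta^2\curl v+2\eta\Theta$, where
\begin{align*}
\Theta_{ij}=v_j\tp_i\eta-v_i\tp_j\eta,\qquad[\Theta,\Theta]\le4|\nabla\eta|^2\langle Hv,v\rangle .
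\end{align*}
By the Cauchy--Schwarz inequality, $\Ex\,\eta^2[\curl v,\curl v]\le16\max|\nabla\eta|^2\,\|v\|_H^2\to0$. Hence $\curl v=0$.

For uniqueness, let $u\in L^2(\gamma)$ satisfy $\curl u=0$ and $\delta u=0$. Then $u$ is smooth. Its Jacobian matrix in $x$ is a symmetric matrix times $H$, so $\sum_{j,k}\partial_ku_j\partial_ju_k\ge0$. Applying \eqref{eq:isometry} to $\eta u$ and $u$, we obtain
\begin{align*}
0\ge\Ex\,\eta|u|^2+\Ex\sum_{j,k}u_j\,\partial_k\eta\,\partial_ju_k=\Ex\,\eta|u|^2-\Ex\langle(\nabla^2\eta)u,u\rangle .
\end{align*}
The equality holds because $\Ex\langle u,\nabla\langle\nabla\eta,u\rangle\rangle=\Ex[\langle\nabla\eta,u\rangle\,\delta u]=0$. Letting $R\to\infty$ gives $u=0$.
\end{proof}

\subsection{The evolution of the Jacobian}

\begin{lemma}\label{lm:evolution} Let $h$ be smooth in a neighborhood of $[0,1]$, and put $r(m):=mh'(m)$ and $q(m):=m^2h'(m)$. Then $U(s):=\Ex\tr h(M_s)$ is Lipschitz and differentiable on $(0,\infty)$, and
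\begin{align*}
sU'(s)=-\Ex\tr\big((\Id-M^2)r(M)\big)+\Ex\sum_{i,j,k}q[m_i,m_j]\,m_i^2m_jm_k\Phi_{ijk}^2-\Ex\langle\delta r(M),z_*\rangle .
\end{align*}
\end{lemma}
\begin{proof} We use the notation of Lemma~\ref{lm:stability}. That lemma shows that $U$ is Lipschitz. With the Cauchy--Schwarz inequality, it also gives
\begin{align}\label{eq:cross}
\int\big(|S'-S|+\|M'-M\|\big)|p'-p|\dif y=O(\eps^2).
\end{align}

We first differentiate the map. Regard $w_\eps:=(S'-S)/\eps$ as a function of $x$. These fields are bounded in $L^2(\gamma)$ and are gradients in $y$. Let $w$ be any weak limit point as $\eps\to0$, so that $\curl w=0$. For a test function $g$, we have $\int g(S')p'=\int g(S)p$. Expanding this by Taylor's formula, Lemma~\ref{lm:stability} and \eqref{eq:cross}, we get
\begin{align*}
0=\eps\,\Ex\langle\nabla g,w_\eps\rangle+\int g(S)(p'-p)\dif y+O(\eps^2).
\end{align*}
By \eqref{eq:flow} and Lemma~\ref{lm:div}, $s\int g(S)\partial_sp\dif y=\Ex\langle M\nabla g,y-\delta M\rangle$. Hence $\delta(sw+My)=\delta(M\delta M)$. The field $My=\tilde\nabla\Phi$ is curl-free and square-integrable, so Lemma~\ref{lm:hodge} identifies the limit:
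\begin{align}\label{eq:w}
sw=-M(y-\delta M)-z_* .
\end{align}
In particular, the whole family $w_\eps$ converges weakly to $w$.

The same expansion for $U$ gives
\begin{align*}
U(s+\eps)-U(s)=\int\tr\big(h'(M)(M'-M)\big)p\dif y+\int\tr h(M)\,(p'-p)\dif y+O(\eps^2).
\end{align*}
The Jacobian matrix of $\eps w_\eps$ in $x$ is $(M'-M)H$. The first integral therefore equals
\begin{align*}
\eps\,\Ex\sum_{i,j}r(M)_{ij}\,\partial_j(w_\eps)_i=\eps\,\Ex\langle\delta r(M),w_\eps\rangle .
\end{align*}
The cutoff can be removed here because the integrand on the left is bounded and both fields on the right are square-integrable. Next,
\begin{align}\label{eq:gradtr}
\tp_i\tr h(M)=-\sum_jm_im_j\,r(m_j)\,\Phi_{ijj}
\end{align}
is square-integrable by \eqref{eq:single}. So we may integrate by parts to get $s\int\tr h(M)\,\partial_sp\dif y=\Ex\langle\tilde\nabla\tr h(M),y-\delta M\rangle$. Combining these formulas with \eqref{eq:w} yields
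\begin{align*}
sU'(s)=-\Ex\big\langle M\delta r(M)-\tilde\nabla\tr h(M),\;y-\delta M\big\rangle-\Ex\langle\delta r(M),z_*\rangle .
\end{align*}
Since $q(M)=Mr(M)$, the product rule, \eqref{eq:DK} and \eqref{eq:gradtr} show that $M\delta r(M)-\tilde\nabla\tr h(M)=\delta q(M)$. Finally, $\Ex\langle\delta q(M),y\rangle=\Ex\tr(q(M)H)=\Ex\tr r(M)$, and $\Ex\langle\delta q(M),\delta M\rangle$ is given by \eqref{eq:pairing}.
\end{proof}

\section{Upper and lower bounds on the maximal correlation}\label{sec:corr}

Both bounds come from differential inequalities in $s$. The upper bound needs only Lemma~\ref{lm:basic}. For the lower bound, we apply Lemma~\ref{lm:evolution} to a function $h$ chosen so that nothing is lost when $\mu$ is Gaussian.

\subsection{Upper bound via the heat flow}

\begin{theorem}\label{thm:upper} For every $\beta>0$, we have $L(\beta)-n\le P_\mu(\beta)$. Consequently, $F(\mu)\le A(\mu)$.
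\end{theorem}
\begin{proof} By Lemma~\ref{lm:basic} and the inequality $1-m\le-\log m$, for almost every $s$,
\begin{align*}
\frac{\rm d}{{\rm d}s}\,\frac{L(s)-n}s=\frac{\Ex\tr(\Id-M)}{s^2}\le\frac{I(s)}{s^2}.
\end{align*}
We may assume that $\Ex\theta=0$, so that $L(s)\le(n^2+ns^2\Ex|\theta|^2)^{1/2}=n+O(s^2)$. Integrating from $0$ and using \eqref{eq:PI} proves the first claim. Taking $Z$ independent of an optimal pair $(G,\theta)$ shows that $L(\beta)\ge\beta F(\mu)$. Divide by $\beta$ and let $\beta\to\infty$.
\end{proof}

\subsection{Lower bound via a monotonicity formula}

\begin{theorem}\label{thm:lower} For every $s>0$, the standard Gaussian vector $G_s$ satisfies
\begin{align}\label{eq:coupling}
I(\theta;G_s)=I_\mu(s)\qquad\text{and}\qquad\Ex\langle G_s,\theta\rangle\ge\frac2\pi\int_0^s\mmse_\mu(u)\dif u .
\end{align}
Consequently, $F(\mu)\ge\frac2\pi A(\mu)$. Equality holds if and only if $\mu$ is a (possibly degenerate) Gaussian measure.
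\end{theorem}
\begin{proof} The first statement holds because $S_s$ is invertible. For the second, define
\begin{align*}
h(m):=\int_0^{\pi/2}\frac{m+\cos\alpha}{1+m\cos\alpha}\dif\alpha,\qquad
\chi(m):=\frac\pi{2m}-h(m).
\end{align*}
The function $h$ is smooth on $(-1,\infty)$. For $m=\cos\kappa$ with $0\le\kappa<\pi/2$, we have
\begin{align*}
\chi(m)=\frac{1-m^2}m\int_0^{\pi/2}\frac{\dif\alpha}{1+m\cos\alpha}=\kappa\tan\kappa .
\end{align*}
The middle expression shows that
\begin{align}\label{eq:chi}
0\le\chi(m)\le\frac\pi2\Big(\frac1m-m\Big).
\end{align}
Differentiating $\kappa\tan\kappa$ gives $-m(1-m^2)\chi'(m)=\chi(m)+1-m^2$. In terms of $h$ and $r=mh'$, this is
\begin{align}\label{eq:ode}
h(m)+(1-m^2)r(m)-\frac\pi2m=1-m^2 .
\end{align}
Next, $h'(m)=\int_0^{\pi/2}\sin^2\alpha\,(1+m\cos\alpha)^{-2}\dif\alpha$. For $0\le m\le1$, the functions of Lemma~\ref{lm:evolution} therefore satisfy
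\begin{align*}
r'(m)&=\int_0^{\pi/2}\sin^2\alpha\,\frac{1-m\cos\alpha}{(1+m\cos\alpha)^3}\dif\alpha\in\Big[0,\frac\pi4\Big],\\
q'(m)&=\int_0^{\pi/2}\frac{2m\sin^2\alpha}{(1+m\cos\alpha)^3}\dif\alpha
=1-\int_0^{\pi/2}\frac{\cos\alpha}{(1+m\cos\alpha)^2}\dif\alpha\le\frac34,
\end{align*}
where we have integrated by parts in the second line.

We can now bound the nonlocal term. Write $r(m)=\frac\pi8m+r_1(m)$, so that $|r_1'|\le\frac\pi8$. Using \eqref{eq:zstar} for the linear part and Lemma~\ref{lm:key} for $r_1$, we get
\begin{align*}
-\Ex\langle\delta r(M),z_*\rangle\le\frac\pi8\Big(-\|z_*\|_H^2+\sqrt{2\,\Ex\,\Xi}\;\|z_*\|_H\Big)\le\frac\pi{16}\,\Ex\,\Xi .
\end{align*}
Since $\frac34+\frac\pi{16}<\frac{19}{20}$, Lemma~\ref{lm:evolution} gives
\begin{align}\label{eq:Uprime}
sU'(s)\le-\Ex\tr\big((\Id-M^2)r(M)\big)+\frac{19}{20}\,\Ex\,\Xi .
\end{align}

Consider the locally Lipschitz function $V(s):=\Ex\tr\chi(M_s)=\frac\pi2L(s)-U(s)$. For almost every $s$,
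\begin{align*}
sV'(s)-V(s)&\ge\Ex\tr\Big(-\frac\pi2M+h(M)+(\Id-M^2)r(M)\Big)-\frac{19}{20}\,\Ex\,\Xi\\
&=\Ex\tr(\Id-M^2)-\frac{19}{20}\,\Ex\,\Xi\\
&=s^2\mmse(s)+\frac1{20}\,\Ex\,\Xi .
\end{align*}
The first step uses Lemma~\ref{lm:basic} and \eqref{eq:Uprime}, the second uses \eqref{eq:ode}, and the third uses \eqref{eq:fisher}. In particular, $V(s)/s-\int_0^s\mmse$ is nondecreasing. Divide by $s^2$, integrate over $[s_0,s]$, and let $s_0\downarrow0$, using $V(s_0)\ge0$. Together with \eqref{eq:chi} and Lemma~\ref{lm:basic}, this yields
\begin{align}\label{eq:deficit}
\int_0^s\Big(\mmse(u)+\frac{\Ex\,\Xi_u}{20u^2}\Big)\dif u\le\frac{V(s)}s\le\frac\pi{2s}\,\Ex\tr(H-M)=\frac\pi2\,\Ex\langle G_s,\theta\rangle\le\frac\pi2F(\mu).
\end{align}
This proves \eqref{eq:coupling}, and letting $s\to\infty$ gives $F(\mu)\ge\frac2\pi A(\mu)$.

If equality holds, then \eqref{eq:deficit} forces $\Ex\,\Xi_u=0$ for some $u>0$. For this $u$, the potential $\Phi$ is quadratic, so $Y_u$ is Gaussian. Dividing characteristic functions shows that $\theta$ is Gaussian. Conversely, let $\mu$ be Gaussian with covariance eigenvalues $\sigma_i^2$. Then $F(\mu)=\sum_i\sigma_i$ and $\mmse(s)=\sum_i\sigma_i^2/(1+s^2\sigma_i^2)$, so that $A(\mu)=\frac\pi2\sum_i\sigma_i$.
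\end{proof}

\subsection{The transportation inequality}

\begin{corollary}\label{cor:transport} The inequality \eqref{eq:transport} holds for every $\mu$ with finite second moment, with equality if and only if $\mu$ is Gaussian. Its right-hand side is finite and is at most $2D(\mu\|\gamma)$.
\end{corollary}
\begin{proof} The measure $\mu_\alpha$ is the law of $Y_{\tan\alpha}\cos\alpha$, so
\begin{align*}
D(\mu_\alpha\|\gamma)=-I(\tan\alpha)-n\log\cos\alpha+\tfrac12\sin^2\alpha\,\big(\Ex|\theta|^2-n\big).
\end{align*}
Under the substitution $s=\tan\alpha$, the measure $\dif\alpha/\sin^2\alpha$ becomes $\dif s/s^2$. Using \eqref{eq:PI} and $\int_0^\infty\frac12\log(1+s^2)s^{-2}\dif s=\frac\pi2$, we find that the right-hand side of \eqref{eq:transport} equals
\begin{align*}
\Ex|\theta|^2+n-\frac4\pi A(\mu).
\end{align*}
The left-hand side equals $\Ex|\theta|^2+n-2F(\mu)$, so Theorem~\ref{thm:lower} applies. The last claim follows from the Shannon--Stam inequality \citep{Sta59}, which gives $D(\mu_\alpha\|\gamma)\le\sin^2\alpha\,D(\mu\|\gamma)$.
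\end{proof}

\noindent By comparison, equality holds in Talagrand's inequality only for translates of $\gamma$.

\section{Upper and lower bounds on the quenched free energy}\label{sec:free}

We return to the process $X_t=\langle G,t\rangle$ on a finite set $T\subset\Reals^n$. All suprema in $\mu$ are now over probability measures on $T$. The Gibbs variational principle, applied for each value of $G$, and the chain rule for relative entropy give
\begin{align}\label{eq:gibbs}
\psi(\beta)=\sup\big\{\beta\,\Ex\langle G,\theta\rangle-I(\theta;G)-D(\mu\|\nu_0)\big\},
\end{align}
where the supremum is over all $\mu$ and all couplings of $G\sim\gamma$ and $\theta\sim\mu$. Theorem~\ref{thm:lower} controls both the correlation and the information of its coupling, so it applies at every temperature.

\subsection{Bounds with optimal constants}

\begin{theorem}\label{thm:free} For every strictly positive base measure $\nu_0$ and every $\beta>0$,
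\begin{align}\label{eq:free}
\cP(2\beta/\pi)\le\psi(\beta)\le\cP(\beta).
\end{align}
In the zero-temperature limit,
\begin{align}\label{eq:max}
\frac2\pi\sup_\mu A(\mu)\le\Ex\max_{t\in T}X_t\le\sup_\mu A(\mu).
\end{align}
The constants $2/\pi$ and $1$ cannot be improved in either statement.
\end{theorem}
\begin{proof} For the lower bound, fix $\mu$ and use the pair $(G_s,\theta)$ in \eqref{eq:gibbs}, with $s=2\beta/\pi$. By \eqref{eq:coupling} and \eqref{eq:PI},
\begin{align*}
\beta\,\Ex\langle G_s,\theta\rangle-I(\theta;G_s)\ge s\int_0^s\mmse(u)\dif u-I(s)=P_\mu(s).
\end{align*}
For the upper bound, take any coupling $(G,\theta)$ and apply Talagrand's transportation inequality to the law of $G$ given each value of $\theta$. This produces $Z\sim\gamma$, independent of $\theta$, with $\Ex|G-Z|^2\le2I(\theta;G)$. Equivalently, $\Ex\langle G,Z\rangle\ge n-I(\theta;G)$. By Theorem~\ref{thm:upper},
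\begin{align*}
\beta\,\Ex\langle G,\theta\rangle-I(\theta;G)\le\Ex\langle G,\beta\theta+Z\rangle-n\le L(\beta)-n\le P_\mu(\beta).
\end{align*}
This proves \eqref{eq:free}. Since $D(\mu\|\nu_0)$ is bounded in $\mu$, we have $\cP(\beta)/\beta\to\sup_\mu A(\mu)$, and \eqref{eq:max} follows. For the same reason, it is enough to prove optimality in \eqref{eq:max}.

Let $\mu$ be uniform on the unit ball $B\subset\Reals^n$, and put $\sigma_n^2:={\rm vol}(B)^{2/n}/(2\pi e)=(1+o(1))/n$. The entropy power inequality \citep{Sta59} gives $I_\mu(s)\ge\frac n2\log(1+s^2\sigma_n^2)$, and hence $A(\mu)\ge\frac\pi2n\sigma_n=(\frac\pi2+o(1))\sqrt n$. By Fatou's lemma and the lower semicontinuity of mutual information, $A$ is lower semicontinuous under weak convergence. So the same estimate holds for a measure on a suitable finite set $T\subset B$. For this set, $\Ex\max_tX_t\le\Ex|G|\le\sqrt n$. Thus $2/\pi$ is optimal.

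Finally, let $X$ consist of $k$ independent standard Gaussian variables. Then $I_\mu(s)\le\min\{s^2/2,\log k\}$ for all $\mu$, so $A(\mu)\le\sqrt{2\log k}$. Since $\Ex\max_tX_t=(1+o(1))\sqrt{2\log k}$, the constant $1$ is optimal.
\end{proof}

\noindent Taking suprema over finite subsets extends \eqref{eq:max} to all separable Gaussian processes.

\subsection{Bounds in terms of distances}\label{ssec:metric}

The functional $P_\mu$ is determined by $(T,d,\mu)$, but its definition involves Gaussian integrals. These can be removed without any loss in the upper constant. Define
\begin{align*}
J_\mu(s):=\min\Big\{I(\theta;\theta')+\frac{s^2}4\,\Ex\,d^2(\theta,\theta')\Big\},\qquad
Q_\mu(\beta):=\beta\int_0^\beta\frac{J_\mu(s)}{s^2}\dif s,
\end{align*}
where the minimum is over couplings of $\mu$ with itself. Put $\cQ(\beta):=\sup_\mu\{Q_\mu(\beta)-D(\mu\|\nu_0)\}$.

\begin{theorem}\label{thm:metric} For every $\mu$, we have $P_\mu(\beta)\le Q_\mu(\beta)\le P_\mu(\sqrt2\beta)$. Consequently,
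\begin{align*}
\cQ(\sqrt2\beta/\pi)\le\psi(\beta)\le\cQ(\beta).
\end{align*}
\end{theorem}
\begin{proof} For the first inequality, we show that $I_\mu(s)\le J_\mu(s)$. By scaling, we may take $s=1$. By the symmetric form of the matrix scaling theorem of \citet{Sin67}, there is a positive function $a$ on the support of $\mu$ such that
\begin{align*}
\rho(t,t'):=\mu(t)\mu(t')a(t)a(t')e^{-|t-t'|^2/4}
\end{align*}
has both marginals equal to $\mu$. The cost of any coupling $\rho'$ is $D(\rho'\|\rho)+2\,\Ex\log a(\theta)$, so $J_\mu(1)=2\,\Ex\log a(\theta)$.

We use a test function from the space of \citet{Bar61}. Extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$, and put
\begin{align*}
f(\zeta):=\sum_t\mu(t)a(t)\exp\big(\tfrac12\langle\zeta,t\rangle-\tfrac14|t|^2\big).
\end{align*}
Let $W=Z+iZ'$, where $Z'\sim\gamma$ is independent of $(\theta,Z)$. A Gaussian integration gives $\Ex|f(W)|^2=\sum_{t,t'}\rho(t,t')=1$. The marginal condition gives $f(t)=e^{|t|^2/4}/a(t)$ on the support of $\mu$. The relative entropy of the law of $\theta+W$ with respect to that of $W$ is $\frac12\Ex|\theta|^2-I_\mu(1)$. Therefore
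\begin{align*}
\tfrac12\Ex|\theta|^2-I_\mu(1)\ge\Ex\log|f(\theta+W)|^2\ge\Ex\log|f(\theta)|^2=\tfrac12\Ex|\theta|^2-J_\mu(1).
\end{align*}
The first step is the Gibbs variational principle. The second holds because $e^{i\alpha}W$ has the law of $W$ for every $\alpha$, and $\lambda\mapsto\log|f(\theta+\lambda W)|$ is subharmonic on $\mathbb C$.

For the second inequality, let $\theta'$ be a conditionally independent copy of $\theta$ given $Y_u$, where $u=s/\sqrt2$. By data processing, $J_\mu(s)\le I_\mu(u)+\frac{s^2}2\mmse_\mu(u)$. Put $b=\beta/\sqrt2$. Integrating in $s$ and using the convexity of $P_\mu$, we get
\begin{align*}
Q_\mu(\beta)\le P_\mu(b)+bP_\mu'(b)\le P_\mu(2b).
\end{align*}
The bounds on $\psi$ now follow from Theorem~\ref{thm:free}.
\end{proof}

\begin{remark} At zero temperature, Theorem~\ref{thm:metric} determines $\Ex\max_tX_t$ from the distances within a factor $\pi/\sqrt2<2.23$. The upper constant is optimal, as the next section shows. We do not know the optimal lower constant for $\cQ$.
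\end{remark}

\section{Application: extremality of the generalized random energy model}\label{sec:GREM}

The GREM \citep{DG86} is indexed by the leaves of a tree with $k$ levels. Each vertex at level $j-1$ has $e^{h_j}$ children, the edges leading to level $j$ carry independent centered Gaussian variables of variance $v_j$, and $X_t$ is the sum along the path to $t$. The closed ball $B(t,r_l)$ of radius $r_l$ consists of the leaves that share the first $l$ edges with $t$, and has uniform measure $e^{-(h_1+\dots+h_l)}$, where
\begin{align*}
r_l^2:=2(v_{l+1}+\dots+v_k),\qquad l=0,\dots,k.
\end{align*}
Assume that $h_j,v_j>0$ and that the numbers $\beta_j:=\sqrt{2h_j/v_j}$ are nondecreasing. Define
\begin{align*}
\psi_{\rm GREM}(\beta):=\sum_{j:\,\beta_j\ge\beta}\frac{\beta^2v_j}2+\sum_{j:\,\beta_j<\beta}\Big(\beta\sqrt{2v_jh_j}-h_j\Big).
\end{align*}
For the GREM with parameters $(Nv_j,Nh_j)$ and uniform base measure, $\psi(\beta)/N$ converges to $\psi_{\rm GREM}(\beta)$ as $N\to\infty$ \citep{CCP87}.

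Call a process \textit{stationary} if the isometries of $(T,d)$ act transitively. The GREM formula bounds the free energy of every stationary process whose balls are at least as large. No tree structure is required, and there is no error term.

\begin{theorem}\label{thm:GREM} Let $X$ be stationary and let $\nu_0$ be uniform. If $\nu_0(B(t,r_l))\ge e^{-(h_1+\dots+h_l)}$ for $l=0,\dots,k$, then
\begin{align*}
\psi(\beta)\le\psi_{\rm GREM}(\beta)\quad\text{for all }\beta>0,\qquad\text{and}\qquad\Ex\max_{t\in T}X_t\le\sum_{j=1}^k\sqrt{2v_jh_j}.
\end{align*}
\end{theorem}
\begin{proof} The map $\mu\mapsto I_\mu(s)$ is concave and invariant under isometries, so it is maximal at $\nu_0$. Theorems~\ref{thm:free} and \ref{thm:metric} therefore give $\psi(\beta)\le P_{\nu_0}(\beta)\le Q_{\nu_0}(\beta)$. By stationarity, the probability measure on $T\times T$ proportional to $e^{-s^2d^2(t,t')/4}$ has uniform marginals. Hence, for any $t$,
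\begin{align*}
J_{\nu_0}(s)=-\log\sum_{t'\in T}\nu_0(t')e^{-s^2d^2(t,t')/4}
\le\min_{0\le l\le k}\Big\{\sum_{j\le l}h_j+\frac{s^2}2\sum_{j>l}v_j\Big\}
=\sum_{j=1}^k\min\Big\{h_j,\frac{s^2v_j}2\Big\}.
\end{align*}
The inequality comes from restricting the sum to $B(t,r_l)$, and the last equality uses the ordering of the $\beta_j$. Multiplying by $\beta/s^2$ and integrating over $(0,\beta)$ gives $Q_{\nu_0}(\beta)\le\psi_{\rm GREM}(\beta)$. The bound on the maximum follows on dividing by $\beta$ and letting $\beta\to\infty$.
\end{proof}

\noindent Applying this proof to the GREM itself shows that the upper bounds of Theorems~\ref{thm:free} and \ref{thm:metric} are asymptotically attained at every temperature. They reproduce all of the phase transitions $\beta_1,\dots,\beta_k$ at their exact locations.

\end{document}
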